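# Complexity of Linear Ranking Templates: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear ranking template is a fixed Boolean combination of linear inequalities on the values that some unknown affine functions take before and after a step. We classify all such templates, for multipath linear-constraint loops over the rationals or the reals. If adding the Minkowski midpoint of two paths to a loop never destroys the existence of a ranking, then existence is decidable in polynomial time. Otherwise it is NP-hard. For a template with non-strict inequalities, the answer depends only on whether it ranks one explicit loop. In particular, every sound template that proves termination of `while (x≥0 or y≥0) {x--; y--}` is NP-hard. For templates that assign one disjunct to each path, the same condition separates coNP from NP-hardness over the integers. Finally, on the polynomial side of the dichotomy, one family of templates subsumes all those that imply a lexicographic-linear ranking function of bounded dimension.

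## 1 Introduction

Many termination provers fix the shape of an argument and then solve for its coefficients. The simplest shape is the *linear ranking function* (LRF), an affine function that is non-negative and drops by at least 1 at each step. Richer shapes use several affine functions, combined lexicographically, in phases, or piecewise. Leike and Heizmann [19] call such a shape a *linear ranking template*.

We consider loops given as finite unions of polyhedra, called *paths*. For these loops, very similar templates can have different costs. The lexicographic-linear ranking functions (LLRFs) of Alias et al. [1] (ADFG) and of Ben-Amram and Genaim [5] (BG) can be found in polynomial time for any prescribed number of components. The variant of Bradley, Manna and Sipma [11] (BMS) lets earlier components be negative. Ben-Amram and Genaim [6] showed that it is NP-complete already for two components. They concluded that none of the three notions is preferable in all respects, and left open the complexity of their common generalization [18].

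This paper determines which templates are tractable. The answer can be seen on the following loop:

$$
\begin{aligned}
Q_1&=\{x\ge 0,\ x'=x-1,\ y'=y-1\},\\
Q_2&=\{y\ge 0,\ x'=x-1,\ y'=y-1\}.
\end{aligned}
\tag{1}
$$

It has the BMS-LLRF $\langle x,y\rangle$. Now average every transition of $Q_1$ with every transition of $Q_2$. The resulting path $\frac12Q_1+\frac12Q_2$ has no guard, so it does not terminate. Thus a BMS-LLRF can be lost by adding the midpoint of two paths. This cannot happen with ADFG- or BG-LLRFs: doubling every component also ranks the midpoint.

Our main result (Theorem 1) is that this distinction decides the complexity of **every** fixed template, over the rationals and over the reals. If existence of a ranking is preserved by adding midpoints, then it is decidable in polynomial time. Otherwise it is NP-hard. The theorem holds whether a disjunct of the template is chosen for each transition, as in BG, or for each path, as in BMS.

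Three further results accompany it.

- **A test.** A template with non-strict inequalities is on the polynomial side exactly when it ranks the midpoints of its own disjuncts. With real coefficients, the side is decidable for all templates (Theorem 2).
- **Integer loops.** For path-wise templates, the same condition separates membership in coNP from NP-hardness (Theorem 3).
- **A most general tractable family.** Over the rationals, suppose a template on the polynomial side implies the existence of an LLRF of bounded dimension, in the most permissive sense. Then it is subsumed by lexicographic tuples of nested functions, which are themselves tractable (Theorem 4 and Corollary 2).

| Template (fixed size) | Closed under midpoints | Existence over $\mathbb Q$ or $\mathbb R$ |
|---|---|---|
| LRF, nested | yes | PTIME [19, 20] |
| ADFG, BG | yes | PTIME [1, 5] |
| BMS, $d\ge2$ components | no | NP-complete [6] |
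| General LLRF, $d\ge2$ components | no | NP-hard |
| Multiphase, $d\ge2$ phases | no | NP-hard |
| Piecewise, at least 2 pieces | no | NP-hard |
| Nested-lexicographic (Sect. 8) | yes | PTIME |

**Table 1.** Some instances of Theorem 1, for multipath loops. References mark results of earlier work.

## 2 Preliminaries

**Polyhedra.** A *polyhedron* is a subset of $\mathbb R^n$ defined by finitely many non-strict linear inequalities with rational coefficients. It can be written as $P=\operatorname{conv}V+\operatorname{cone}Y$, with finite sets of rational generators, each of polynomial bit-size [23]. Its recession cone is $\operatorname{rec}P=\operatorname{cone}Y$.

An *average* of sets $P_1,\dots,P_k$ is a Minkowski sum $\sum_i\alpha_iP_i$ with positive rational weights that sum to 1. The *midpoint* of $P_0$ and $P_1$ is $\frac12P_0+\frac12P_1$. We use two elementary facts.

**(P1)** If $0<\delta<1$, then $P=\operatorname{conv}V+\operatorname{cone}Y$ is a union of finitely many sets $(1-\delta)q+\delta P$, where each $q$ is a rational convex combination of $V$.

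Indeed, let $\lambda$ be a probability vector on $V$ and let $N=\lceil |V|/\delta\rceil$. Rounding $\lambda/(1-\delta)$ down to multiples of $1/N$ leaves a total of at least 1. Hence some probability vector $\mu$ with denominator $N$ satisfies $(1-\delta)\mu\le\lambda$, and $(\lambda-(1-\delta)\mu)/\delta$ is again a probability vector.

**(P2)** Let $f,g$ be affine. Suppose $g\ge0$ on $P$, the face $P\cap\{g=0\}$ is non-empty, and $f\ge0$ on this face. Then $f+Kg\ge0$ on $P$ for all large $K$.

This is Farkas' Lemma applied to $P\cap\{g\le0\}$.

**Semilinear Sets.** A set is *semilinear* if it is defined by a Boolean combination of rational linear inequalities. Such sets are closed under projection, and a non-empty one contains a rational point.

Let $S=\bigcup_j\{z: C_jz\rhd c_j\}$, where each row uses $\ge$ or $>$. Then $z\in\operatorname{conv}S$ iff $z=\sum_j z_j$ and $\sum_j t_j=1$, where for each $j$ either $(z_j,t_j)=0$, or $t_j>0$ and $C_jz_j\rhd t_jc_j$. So $\operatorname{conv}S$ is semilinear, and its rational points are rational convex combinations of rational points of $S$. For fixed $S$, such a combination can be chosen with boundedly many terms and polynomial bit-size.

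**Multipath Linear-Constraint Loops.** A *loop* over $n\ge1$ variables is a finite set $L$ of non-empty polyhedra in $\mathbb R^n\times\mathbb R^n$, its *paths*, given by inequalities. A point $z=(x,x')$ of a path is a *transition*. A map $F$ on states acts on transitions by $F(z)=(F(x),F(x'))$. For a scalar function $f$ we put $\Delta f(z)=f(x)-f(x')$.

**Ranking Templates.** A *template* $\Phi$ consists of non-empty sets $W_1,\dots,W_r\subseteq\mathbb R^d\times\mathbb R^d$, its *disjuncts*, and one of two *readings*. Each $W_j$ is defined by a conjunction of strict or non-strict rational linear inequalities. Write $W=\bigcup_jW_j$. A set $X$ is *admitted*

- in the *transition-wise* reading, if $X\subseteq W$;
- in the *path-wise* reading, if $X\subseteq W_j$ for some $j$.

An affine map $F:\mathbb R^n\to\mathbb R^d$ *ranks* $L$ if $F(Q)$ is admitted for every $Q\in L$.

Fix a field $\mathbb F\in\{\mathbb Q,\mathbb R\}$. A loop is *rankable* if some $F$ with coefficients in $\mathbb F$ ranks it, and $\mathrm{Rank}(\Phi,\mathbb F)$ is the problem of deciding this. The template is not part of the input. For a rational $F$, it makes no difference whether the variables range over $\mathbb Q$ or $\mathbb R$.

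A template is *non-strict* if it has no strict inequality. It is *sound* if the relation $W$ has no infinite chain, in which case rankable loops terminate. The dichotomy does not assume soundness. Unlike [19], we do not allow additional scalar parameters. In the templates of Table 1 these are step sizes, which can be scaled to 1.

**Example 1.** For $1\le i\le d$, let $W_i$ be given by

$$u_i\ge0,\qquad u_i-u_i'\ge1,\qquad u_j-u_j'\ge0\quad(j<i).$$

Read path-wise, this defines BMS-LLRFs. Read transition-wise, it defines *general LLRFs* [18]. Adding $u_j\ge0$ for $j<i$ gives BG-LLRFs, and adding it for all $j$ gives ADFG-LLRFs. For *multiphase* functions [7], $W_i$ instead requires $u_j-u'_j\ge1$ for $j\le i$, $u_j\le 0$ for $j<i$, and $u_i\ge0$.

## 3 Midpoint-Closed Templates

**Definition 1.** A template is *midpoint-closed* (over $\mathbb F$) if $L\cup\{\frac12P_0+\frac12P_1\}$ is rankable whenever $L$ is rankable and $P_0,P_1\in L$.

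**Theorem 1.** *Let $\Phi$ be a template, in either reading, and let $\mathbb F\in\{\mathbb Q,\mathbb R\}$.*

1. *If $\Phi$ is midpoint-closed, then $\mathrm{Rank}(\Phi,\mathbb F)$ is in PTIME. If in addition $\Phi$ is non-strict and $\mathbb F=\mathbb Q$, then a ranking can be computed in polynomial time whenever one exists.*
2. *If $\Phi$ is not midpoint-closed, then $\mathrm{Rank}(\Phi,\mathbb F)$ is NP-hard. In the path-wise reading it is NP-complete.*

The proof occupies Sects. 4–6 and App. B. We first show how to apply the theorem. For non-strict $\Phi$, define the following loop over $d$ variables:

$$M(\Phi)=\{\tfrac12W_i+\tfrac12W_j : 1\le i\le j\le r\}.$$

**Theorem 2.** *A non-strict template $\Phi$ is midpoint-closed iff $M(\Phi)$ is rankable. For arbitrary templates, being midpoint-closed is decidable when $\mathbb F=\mathbb R$ or the reading is path-wise.*

*Proof.* The identity ranks $\{W_1,\dots,W_r\}$. If $\Phi$ is midpoint-closed, we can add the midpoints one at a time, so $M(\Phi)$ is rankable.

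Conversely, let $H$ rank $M(\Phi)$. In either reading, $H$ maps every admitted set, and the midpoint of any two admitted sets, to an admitted set. Hence, if $F$ ranks $L$, then $H\circ F$ ranks $L$ together with all its midpoints.

The second statement is proved in App. A. ∎

**Example 2.** The ADFG and BG templates satisfy $W_i+W_j\subseteq W_{\min(i,j)}$. So $H(u)=2u$ ranks $M(\Phi)$. A template with one disjunct is midpoint-closed by convexity.

**Corollary 1.** *If a sound template ranks loop (1), or the loop $\{x=1,x'=0\},\{x=-1,x'=0\}$, then its existence problem is NP-hard.*

*Proof.* In both cases the midpoint of the two paths does not terminate. ∎

The tuple $\langle x,y,0,\dots,0\rangle$ ranks (1) as a BMS-LLRF, as a general LLRF and as a multiphase function. The second loop has a piecewise function in the sense of [19], with pieces $4+2x$ on $x\ge0$ and $4-2x$ on $x\le0$. This gives the hard rows of Table 1.

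## 4 From Midpoints to Averages

Both halves of Theorem 1 rest on the characterization proved in this section.

The *power* $L^m$ has state space $(\mathbb R^n)^m$ and paths $P_1\times\dots\times P_m$, for all $P_1,\dots,P_m\in L$. An affine map on this space has the form $b+\sum_{j=1}^mA_jx_j$, with $d\times n$ matrices $A_j$.

**Definition 2.** Such a map is *$\varepsilon$-spread* if every linear functional $\varphi$ on $d\times n$ matrices satisfies

$$\max_j|\varphi(A_j)|\le\varepsilon\sum_j|\varphi(A_j)|.$$

**Proposition 1.** *The following are equivalent.*

- *(a) $\Phi$ is midpoint-closed.*
- *(b) For every rankable $L$ and every $\varepsilon>0$, some power of $L$ has an $\varepsilon$-spread ranking.*
- *(c) A rankable loop remains rankable when finitely many averages of its paths are added.*

Clearly (c) implies (a). Assume (a), and let $m\ge1/\varepsilon$ be a power of two. By adding midpoints repeatedly, we obtain a map $F$ that ranks all the paths $(P_1+\dots+P_m)/m$ with $P_j\in L$. Then $F((x_1+\dots+x_m)/m)$ ranks $L^m$, and all its matrices are equal. This gives (b).

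It remains to derive (c) from (b). A spread map nearly averages its arguments, but a template need not tolerate any error. We therefore use (b) twice. The first use adds a small square of transitions to the loop. In the second, this square absorbs the error exactly.

For $E\subseteq[m]$ write

$$A(E)=\sum_{j\in E}A_j,\qquad B(E)=\Big\{\sum_{j\in E}u_jA_j: |u_j|\le1\Big\}.$$

Put $A=A([m])$ and $B=B([m])$. The set $B$ is convex and symmetric, and contains $A$.

**Lemma 1.** *Let $\beta_1,\dots,\beta_4>\eta>0$ with $\sum_i\beta_i=1$. There is $\varepsilon>0$, depending only on $\eta$ and $D=dn$, with the following property. For every $\varepsilon$-spread map, $[m]$ has a partition $E_1,\dots,E_4$ such that*

$$A(E_i)-\beta_iA\in\eta B\qquad\text{and}\qquad(\beta_i-\eta)B\subseteq B(E_i)\qquad\text{for all } i.$$

*Proof.* Work in the span of the $A_j$, which we may assume is non-zero. On its dual, $\|\varphi\|=\sum_j|\varphi(A_j)|$ is a norm, and it is the support function of $B$.

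Place the indices independently, choosing $E_i$ with probability $\beta_i$. For $\|\varphi\|=1$, consider the eight quantities

$$\sum_j(\mathbf 1_{j\in E_i}-\beta_i)\,\varphi(A_j),\qquad \sum_j(\mathbf 1_{j\in E_i}-\beta_i)\,|\varphi(A_j)|\qquad(1\le i\le4).$$

Each has mean zero and variance at most $\sum_j\varphi(A_j)^2\le\varepsilon$. Each is also 1-Lipschitz in $\varphi$.

The unit sphere has an $\eta/2$-net of size at most $(1+4/\eta)^D$. Choose $\varepsilon$ with $32\varepsilon\eta^{-2}(1+4/\eta)^D<1$. By Chebyshev's inequality and a union bound, some partition makes all eight quantities at most $\eta/2$ in absolute value on the net. They are then at most $\eta$ on the sphere. Comparing support functions gives both claims. ∎

For the next two lemmas, assume (b). Let $L$ be rankable, let $P_0,P_1\in L$, and let $\Pi\subseteq P_0\times P_1$ be a finite non-empty set of rational pairs. In the transition-wise reading we require $|\Pi|=1$.

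**Lemma 2.** *For some rational $\kappa>0$, the loop $L^2\cup\{N\}$ is rankable, where $N$ is the convex hull of the squares*

$$\{(p_0+\sigma(p_1-p_0),\ p_1+\tau(p_1-p_0)) : |\sigma|,|\tau|\le\kappa\},\qquad(p_0,p_1)\in\Pi.$$

*Proof.* Write the inequalities of $\Phi$ as $\ell\ge0$ or $\ell>0$, and let $h$ be their number. Take an $\varepsilon$-spread ranking $b+\sum_jA_jx_j$ of some $L^m$, where $h|\Pi|\sqrt\varepsilon<1$. For every $E\subseteq[m]$, the map

$$F_E(x,y)=b+A(E)x+A([m]\setminus E)y$$

ranks $L^2$.

Fix $\ell$ and $(p_0,p_1)\in\Pi$. Let $c_j$ be the value of the linear part of $\ell$ at $A_j(p_1-p_0)$. If all $c_j$ vanish, then $\ell\circ F_E$ is constant on the corresponding square.

Otherwise, since the map is spread, at least $1/\varepsilon$ of the $c_j$ are non-zero. Moreover $\ell(F_E(p_0,p_1))=c-\sum_{j\in E}c_j$, with $c$ independent of $E$. The Littlewood–Offord inequality of Erdős [13] says that a uniformly random subset sum of $k$ non-zero reals takes any given value with probability at most $\binom{k}{\lfloor k/2\rfloor}2^{-k}\le k^{-1/2}$. So $\ell(F_E(p_0,p_1))=0$ with probability at most $\sqrt\varepsilon$.

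Hence there is an $E$ such that every $\ell\circ F_E$ is, on every square, either constant or non-zero at the centre. For small $\kappa$, all these functions have constant sign on each square.

The centres lie in the path $P_0\times P_1$. In the transition-wise reading, the single square is therefore mapped into $W$. In the path-wise reading, all the squares are mapped into one $W_j$, and so is their convex hull. ∎

**Lemma 3.** *Let $0<\alpha<1$ be rational, and put*

$$Q=(1-\alpha)P_0+\alpha P_1,\qquad K=\operatorname{conv}\{(1-\alpha)p_0+\alpha p_1:(p_0,p_1)\in\Pi\}.$$

*Then $L\cup\{\frac12K+\frac12Q\}$ is rankable.*

*Proof.* Take $N$ and $\kappa$ from Lemma 2. Let $\gamma=\min(\alpha,1-\alpha)/4$, and choose $0<\eta<\gamma$ with $\eta/(\gamma-\eta)\le\kappa/4$. We use four paths of $L^2\cup\{N\}$. In the table, only the last column depends on a pair $(p_0,p_1)\in\Pi$.

| $i$ | path $R_i$ | weight $\beta_i$ | point $s_i\in R_i$ |
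|---|---|---|---|
| 1 | $N$ | $\gamma$ | $(p_0,p_1)$ |
| 2 | $P_1\times P_0$ | $\gamma$ | $(p_1,p_0)$ |
| 3 | $P_0\times P_0$ | $1-\alpha-\gamma$ | $(p_0,p_0)$ |
| 4 | $P_1\times P_1$ | $\alpha-\gamma$ | $(p_1,p_1)$ |

By (b), some power of $L^2\cup\{N\}$ has a ranking $G=b+\sum_jA_jx_j$ that is spread enough for Lemma 1. Let $E_1,\dots,E_4$ be the resulting partition. Let $R$ be the product path whose $j$-th factor is $R_i$ for $j\in E_i$.

The map $F(x)=b+A(x,x)$ ranks $L$, since it is the restriction of $G$ to the diagonal. The set $G(R)$ is convex and admitted. It therefore suffices to prove

$$F(\tfrac12q+\tfrac12Q)\subseteq G(R)\qquad\text{for each }q=(1-\alpha)p_0+\alpha p_1,\ (p_0,p_1)\in\Pi.$$

A point of $\frac12q+\frac12Q$ has the form $z=q+c_3v_3+c_4v_4$, where

$$c_3=\tfrac{1-\alpha}2,\qquad c_4=\tfrac\alpha2,\qquad v_3\in P_0-p_0,\qquad v_4\in P_1-p_1.$$

Put $\bar s=(q,q)=\sum_i\beta_is_i$ and $M_i=A(E_i)-\beta_iA\in\eta B$. Since $\sum_iM_i=0$,

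$$\sum_iA(E_i)s_i=A\bar s+\sum_iM_i(s_i-\bar s).\tag{2}$$

We have $\eta B\subseteq\frac\kappa4B(E_1)$, so we can write

$$M_i=\sum_{j\in E_1}u_{ij}A_j\qquad\text{with } |u_{ij}|\le\kappa/4.\tag{3}$$

For $i=3,4$ we have $2c_i=\beta_i+\gamma$ and $\beta_i\ge3\gamma$. Thus

$$2c_iA-A(E_i)=\gamma A-M_i\in(\gamma+\eta)B\subseteq(\beta_i-\eta)B\subseteq B(E_i).$$

Consequently there are $t_j\in[0,1]$ such that

$$\sum_{j\in E_i}t_jA_j=c_iA\qquad(i=3,4).\tag{4}$$

Now define

$$
z_j=\begin{cases}
s_1-\sum_iu_{ij}(s_i-\bar s)&j\in E_1,\\
s_2&j\in E_2,\\
s_i+t_j(v_i,v_i)&j\in E_i,\ i=3,4.
\end{cases}
$$

Both entries of $s_i-\bar s$ are multiples of $p_1-p_0$ by factors in $[-1,1]$. Hence $z_j\in N$ for $j\in E_1$. The other $z_j$ lie in their paths by convexity. So $(z_1,\dots,z_m)\in R$.

By (2)–(4),

$$\sum_jA_jz_j=A\big(\bar s+c_3(v_3,v_3)+c_4(v_4,v_4)\big)=A(z,z).$$

Therefore $F(z)=G(z_1,\dots,z_m)\in G(R)$. ∎

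*Proof of (b) ⇒ (c).* Every average arises by repeatedly averaging two sets. So it suffices to add one path $Q=(1-\alpha)P_0+\alpha P_1$.

In the path-wise reading, let $\Pi$ consist of all pairs of generating points of $P_0$ and $P_1$. Then $Q=K+\operatorname{rec}Q$, so $\frac12K+\frac12Q=Q$, and Lemma 3 applies.

In the transition-wise reading, (P1) covers $Q$ by finitely many sets $\frac12q+\frac12Q$ with $q$ rational. Lemma 3 adds them one after another. A ranking of the resulting loop also ranks $Q$. This proves Proposition 1. ∎

## 5 Synthesis for Midpoint-Closed Templates

We prove part 1 of Theorem 1 by solving a convex relaxation and showing that it is exact. The relaxation involves convex sets that need not be closed, which the next lemma handles.

**Lemma 4.** *Fix finitely many convex semilinear sets. Consider systems of constraints on $\xi\in\mathbb R^N$ of the form*

$$g_i(\xi,z)\in C_i\quad\text{for all }z\in R_i.$$

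*Here $C_i$ is one of the fixed sets, $R_i$ is a polyhedron, and $g_i$ is a rational map that is affine in each argument separately. In polynomial time one can find a rational solution, or determine that there is no real solution.*

*Proof.* Attach a tree to each fixed set $C$. Its root is $C$. The children of a non-empty node $D$ are the sets $D\cap G$, where $G$ ranges over the facets of the polyhedron $\operatorname{cl}D$. Dimensions decrease along the tree, so its size is constant. For each $G$, choose an affine function $\ell_G$ that is non-negative on $\operatorname{cl}D$ and vanishes there exactly on $G$.

For each constraint $i$ and each node $D$ of its tree, we maintain a face $R_{i,D}$ of $R_i$. Initially it is $R_i$ at the root and empty elsewhere. The invariant is that every solution $\xi$ satisfies $g_i(\xi,R_{i,D})\subseteq D$.

In each round, let $X$ be the set of those $\xi$ for which $g_i(\xi,R_{i,D})\subseteq\operatorname{cl}D$ for all $i$ and $D$. By Farkas' Lemma, $X$ is a projection of a polyhedron of polynomial size. It contains all solutions, so we reject if it is empty. Otherwise we compute, by linear programming, a rational point $\xi^\circ$ in its relative interior. We then update all non-root nodes simultaneously:

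$$R_{i,D\cap G}:=\{z\in R_{i,D}:\ell_G(g_i(\xi^\circ,z))=0\}.$$

This is a face of $R_i$. An affine function that is non-negative on $X$ and zero at $\xi^\circ$ is zero on all of $X$. So the new face consists of those $z\in R_{i,D}$ for which $\ell_G(g_i(\xi,z))=0$ for *every* $\xi\in X$. The invariant is therefore preserved. By induction on the rounds, the faces only grow and $X$ only shrinks.

Each face grows at most $\dim R_i+1$ times. Faces are stored as sets of tight inequalities, so bit-sizes do not accumulate. After polynomially many rounds nothing changes.

At that point $g_i(\xi^\circ,R_{i,D})\subseteq D$ for all $D$, by induction from the leaves. Indeed, a point of this image lies in $\operatorname{cl}D$. If it lies on a facet $G$, then it is in $D\cap G$ by the induction hypothesis. Otherwise it is in the relative interior of $\operatorname{cl}D$, which is contained in the convex set $D$. Thus $\xi^\circ$ is a solution. ∎

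Now let $\Phi$ be midpoint-closed, and let $Q_1,\dots,Q_k$ be the input paths. We use the following consequence of Proposition 1.

**(∗)** For finitely many averages of admitted polyhedra, there is one affine map $H$ over $\mathbb F$ that sends each of them to an admitted set.

This holds because the admitted polyhedra involved form a loop ranked by the identity.

**Path-Wise Templates.** Let $C=\operatorname{conv}\bigcup_j(\{e_j\}\times W_j)$, where the $e_j$ are the unit vectors of $\mathbb R^r$. We seek $F$ and vectors $\alpha^1,\dots,\alpha^k$ such that

$$(\alpha^i,F(z))\in C\qquad\text{for all } i \text{ and all }z\in Q_i.\tag{5}$$

Lemma 4 solves this system, and every ranking yields a solution.

Conversely, take a rational solution and fix $i$. Then $F(Q_i)\subseteq\sum_j\alpha^i_jW_j$, where the sum is over the positive weights. Write $F(Q_i)=\operatorname{conv}V+\operatorname{cone}Y$. Express each $v\in V$ as $\sum_j\alpha^i_jw_{v,j}$ with rational $w_{v,j}\in W_j$, and put

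$$P_j=\operatorname{conv}\{w_{v,j}:v\in V\}+\operatorname{rec}(\operatorname{cl}W_j)\subseteq W_j.$$

Since $Y\subseteq\sum_j\operatorname{rec}(\operatorname{cl}W_j)$, we get $F(Q_i)\subseteq\sum_j\alpha^i_jP_j$. By (∗), some $H\circ F$ ranks the input.

**Transition-Wise Templates.** Let $\widehat W$ be the set of triples $(a,v,u)$ such that

- $a+tv\in W$ for all sufficiently small $t\ge0$, and
- $a+tu\in W$ for all sufficiently large $t$.

These conditions depend only on the signs of the template's functions at $a$, and of their linear parts at $v$ and $u$. Hence $\widehat W$ is semilinear. We seek $F$ such that, for every $i$,

$$\big(F(p),\ F(q)-F(p),\ F(p+y)-F(p)\big)\in\operatorname{conv}\widehat W\qquad\text{for all }p,q\in Q_i,\ y\in\operatorname{rec}Q_i.\tag{6}$$

Again Lemma 4 applies, and every ranking is a solution.

For the converse, call a set *covered* if it lies in a finite union of averages of admitted polyhedra. Subsets, finite unions and averages of covered sets are covered. By (∗), the following lemma shows that a rational solution $F$ yields a ranking $H\circ F$.

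**Lemma 5.** *If a rational $F$ satisfies (6), then every $F(Q_i)$ is covered.*

*Proof.* Write $P=F(Q_i)=\operatorname{conv}V+\operatorname{cone}Y$, using the images of generators of $Q_i$. Fix $a\in V$.

For $v\in(V-a)\cup Y$, the triple $(a,v,0)$ is a rational convex combination of rational points of $\widehat W$. Hence the segment $a+[0,\varepsilon]v$ is covered, for a rational $0<\varepsilon<1$ that we may take independent of $a$ and $v$.

For $y\in Y$, the triple $(a,0,y)$ shows in the same way that $a+[M,\infty)y$ is covered for some integer $M\ge1$. Average this set, with weight $\varepsilon/M$, with the covered set $\{a\}$. The result is $a+[\varepsilon,\infty)y$. So the whole half-line $a+[0,\infty)y$ is covered.

The uniform average of the $|V|$ segments in the directions $V-a$ and the $|Y|$ half-lines contains $(1-\delta)a+\delta P$, where $\delta=\varepsilon/(|V|+|Y|)$. Averaging over $a$ shows that $(1-\delta)q+\delta P$ is covered for every rational convex combination $q$ of $V$. By (P1), $P$ is covered. ∎

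Thus $\mathrm{Rank}(\Phi,\mathbb F)$ is in PTIME. The decision procedure never computes $H$. Appendix B computes it for non-strict templates over $\mathbb Q$.

## 6 Complexity of the Remaining Templates

We now prove part 2 of Theorem 1. In the path-wise reading, membership in NP follows by guessing a disjunct for each path and applying Lemma 4. This also shows that, in that reading, rational and real coefficients give the same rankable loops.

For hardness we reduce from *Label Cover*. An instance is a bipartite multigraph on $U\cup V$, with a map $\pi_e:[m]\to[m']$ on each edge $e=(u,v)$. All vertices of $V$ have the same degree. A labelling $\sigma$ satisfies $e$ if $\pi_e(\sigma(v))=\sigma(u)$.

For every $\gamma>0$ there are constants $m,m'$ for which it is NP-hard to distinguish the following cases [2, 14, 21]:

- some labelling satisfies all edges;
- no labelling satisfies more than a fraction $\gamma$ of the edges.

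Following Khot [16], we may also assume *smoothness*. This means that, for every $v\in V$ and all $j\ne j'$, at most a fraction $\gamma$ of the edges at $v$ have $\pi_e(j)=\pi_e(j')$.

To obtain smoothness, let $J=\lceil1/\gamma\rceil$ and replace $V$ by $V^J$, with labels $[m]^J$. For each position $t$ and each edge $e=(u,v_t)$, join $(v_1,\dots,v_J)$ to the tuple in which $u$ replaces $v_t$. The new map applies $\pi_e$ at position $t$ only. Two labels that differ at some position can collide only when $t$ is that position. Perfect labellings lift coordinatewise. The new edges split into copies of the old instance, so the second case is preserved too.

**The Reduction.** Suppose that $\Phi$ is not midpoint-closed. By Proposition 1, there are a rankable loop $L$, over $n$ variables, and an $\varepsilon>0$ such that no power of $L$ has an $\varepsilon$-spread ranking. Put $D=dn$ and $\gamma=\varepsilon/(5D)$.

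Given a smooth instance, introduce unknowns $\lambda_{v,j}$ for $v\in V$ and $j\in[m]$. For all edges $e=(u,v)$ and $e'=(u,v')$ and every label $i$, impose

$$\sum_{j:\ \pi_e(j)=i}\lambda_{v,j}=\sum_{j:\ \pi_{e'}(j)=i}\lambda_{v',j}.\tag{7}$$

Compute a rational matrix whose $N\ge1$ columns span the solution space, and call its rows $c_{v,j}$. These rows also satisfy (7).

The states of the new loop are $n\times N$ matrices. Define

$$G_v(x_1,\dots,x_m)=\sum_jx_jc_{v,j}.$$

The paths are the polyhedra $G_v(R)$, for $v\in V$ and $R\in L^m$. Since $L$ and $m$ are fixed, each path is obtained by eliminating a constant number of variables. So the construction takes polynomial time.

**Completeness.** Let $\sigma$ satisfy all edges. Its indicator vector solves (7). Hence some rational $\xi$ satisfies $c_{v,j}\xi=1$ for $j=\sigma(v)$, and $c_{v,j}\xi=0$ otherwise.

The map $X\mapsto X\xi$ sends $G_v(x_1,\dots,x_m)$ to $x_{\sigma(v)}$. It therefore sends every path of the new loop into a path of $L$. Composing it with a ranking of $L$ gives a ranking of the new loop.

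**Soundness.** Given $d\times n$ matrices $A_i$, call an index $i$ *$\delta$-heavy* if $|\varphi(A_i)|>\delta\sum_{i'}|\varphi(A_{i'})|$ for some linear functional $\varphi$.

**Lemma 6.** *At most $D/\delta$ indices are $\delta$-heavy.*

*Proof.* Give the dual of the span of the $A_i$ the norm $\sum_i|\varphi(A_i)|$. Choose a basis $(\varphi_a)$ of unit vectors whose determinant has maximal absolute value. By Cramer's rule, every unit vector has coordinates in $[-1,1]$ in this basis. So a heavy index satisfies $\sum_a|\varphi_a(A_i)|>\delta$. The sum of the left side over all $i$ is at most $D$. ∎

Let $F$ rank the new loop. Then $F\circ G_v$ ranks $L^m$. Its matrices $A_{v,j}$ depend linearly on $c_{v,j}$, so they satisfy (7). Hence

$$A_{u,i}=\sum_{j:\ \pi_e(j)=i}A_{v,j}$$

does not depend on the choice of the edge $e=(u,v)$ at $u$.

The ranking $F\circ G_v$ is not $\varepsilon$-spread. So there are a functional $\varphi_v$ and a label $j_v$ with

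$$\sum_j|\varphi_v(A_{v,j})|=1\qquad\text{and}\qquad|\varphi_v(A_{v,j_v})|>\varepsilon.$$

For a random edge $e$ at $v$, consider the sum of $|\varphi_v(A_{v,j})|$ over those $j\ne j_v$ with $\pi_e(j)=\pi_e(j_v)$. By smoothness its expectation is at most $\gamma\le\varepsilon/4$. It is therefore at most $\varepsilon/2$ for at least half of the edges at $v$. For each such edge $e=(u,v)$,

$$|\varphi_v(A_{u,\pi_e(j_v)})|>\varepsilon/2\qquad\text{and}\qquad\sum_i|\varphi_v(A_{u,i})|\le1.$$

Thus $\pi_e(j_v)$ is $\varepsilon/2$-heavy at $u$.

Label each $v$ by $j_v$. Label each $u$ by a uniformly random $\varepsilon/2$-heavy index, or arbitrarily if there is none. By Lemma 6, the expected fraction of satisfied edges is at least $\frac12\cdot\frac{\varepsilon}{2D}>\gamma$. Hence the new loop is not rankable in the second case of Label Cover, and part 2 of Theorem 1 follows. ∎

**Remark 1 (preconditions and invariants).** The proof of the dichotomy does not use that a transition has exactly two states, or that all paths must satisfy the same formula. A template may consist of finitely many formulas, each on a fixed number of states, with every input polyhedron naming its formula. Sects. 4–6 apply unchanged, provided that averages and products are formed only among polyhedra that name the same formula.

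For example, consider an LRF supported by one inductive inequality that holds initially. Take the initial state $x=0$ and the second loop of Corollary 1. The invariant $x\ge0$ supports the LRF $x$, but the midpoint is a reachable self-loop. So this template is NP-hard for multipath loops.

## 7 Complexity over the Integers

For a path-wise template, $\mathrm{Rank}(\Phi,\mathbb Z)$ asks for a rational $F$ that maps the integer points of each path into one disjunct.

**Theorem 3.** *Let $\Phi$ be a path-wise template. If it is midpoint-closed, then $\mathrm{Rank}(\Phi,\mathbb Z)$ is in coNP. Otherwise it is NP-hard and in $\Sigma_2^P$.*

*Proof.* The disjuncts are convex, so each path may be replaced by its integer hull. Empty hulls are dropped. The hull of $Q_i$ is the convex hull of finitely many sets $v+[0,\infty)y$. Here $v\in Q_i$ and $y\in\operatorname{rec}Q_i$ are integer vectors of polynomial bit-size, and $y$ may be zero [23, Sect. 17.1].

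If $\Phi$ is midpoint-closed, rankability is therefore equivalent to solvability of (5) on these half-lines. Each half-line imposes a convex constraint on the unknowns $\xi\in\mathbb R^N$. By Helly's theorem, an infeasible system has an infeasible subsystem of at most $N+1$ constraints.

The corresponding half-lines are a witness against rankability. To verify it, check that each $v$ and $y$ is integer and belongs to $Q_i$ and $\operatorname{rec}Q_i$, respectively, and then apply Lemma 4.

For a general $\Phi$, guess a disjunct for each path and use the same kind of witness. This gives membership in $\Sigma_2^P$.

For hardness, note that each path constructed in Sect. 6 has a bounded number of generators. Scale the state space by a common denominator of all of them. Rankability is unchanged, and each path becomes equal to its integer hull. ∎

## 8 The Tractable Lexicographic Templates

General LLRFs are NP-hard in every fixed dimension $d\ge2$. We now ask how much of their power a midpoint-closed template can keep. In this section $\mathbb F=\mathbb Q$.

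**Definition 3.** A tuple $(f_1,\dots,f_s)$ of affine functions is a *block* on a set of transitions if, on that set,

$$\Delta f_i(z)+f_{i-1}(x)\ge0\qquad(1\le i\le s+1),\qquad\text{where }f_0=f_{s+1}=0.$$

The *nested-lexicographic* template $\mathrm{NL}_{k,s}$ has $k$ tuples of length $s$. Its $i$-th disjunct requires that tuples $1,\dots,i$ be blocks, and that the first function of tuple $i$ decrease by at least 1.

In a block, $f_1$ is non-increasing and $f_s$ is non-negative. A block can be lengthened by appending zeros. For $s=1$, the transition-wise reading gives BG-LLRFs.

The template is sound. In an infinite run, let $i$ be the least disjunct used infinitely often. Tuple $i$ is a block on a tail of the run, and its first function tends to $-\infty$. Then so does each later function of the tuple, which contradicts $f_s\ge0$.

The template is also midpoint-closed in both readings, because $W_i+W_j\subseteq W_{\min(i,j)}$.

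**Theorem 4.** *Let $L$ have $k$ paths and $n$ variables. Suppose that every average of paths of $L$, taken as a single-path loop, has a general LLRF of dimension at most $e$. Then $L$ is rankable path-wise by $\mathrm{NL}_{k,ne}$.*

We use a result of Ben-Amram and Genaim [7, Theorems 3.4 and 4.4]. If a single path has a general LLRF of dimension $e$, then it has a *nested* ranking function of some length $s\le e$. This is a tuple with $\Delta f_i+f_{i-1}\ge1$ for $1\le i\le s$ and $f_s\ge0$. In particular, it is a block with $\Delta f_1\ge1$.

**Lemma 7.** *A non-empty loop that satisfies the hypothesis of Theorem 4 has a block of length $e$ on all its transitions, with $\Delta f_1$ not identically zero on them.*

*Proof.* Let $\bar Q$ be the closed convex hull of the paths. Let $\mathcal C$ be the polyhedral cone of linear functions that begin a block of $e$ linear functions on $\operatorname{rec}\bar Q$.

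If $f\in\mathcal C$ and $\Delta f\ge0$ on $\bar Q$, then $f$ begins a block on $\bar Q$ once constant terms are chosen. Indeed, the left side of each inequality with $i\ge2$ is bounded below on $\bar Q$, and the constant term of $f_{i-1}$ occurs in that inequality only.

Let $S=\{x-x':(x,x')\in\bar Q\}$ and $\mathcal C^\circ=\{y: f(y)\le0\text{ for all }f\in\mathcal C\}$. We claim that $\mathcal C^\circ$ misses the relative interior of $S$.

Otherwise there is a rational $z$ in the relative interior of $\bar Q$ such that $\Delta f(z)\le0$ for all $f\in\mathcal C$. This $z$ is a combination of the generators of all the paths with strictly positive rational coefficients. So it belongs to an average $Q$ of all the paths, and $\operatorname{rec}Q=\operatorname{rec}\bar Q$. The linear parts of a nested ranking function for $Q$ then give an $f\in\mathcal C$ with $\Delta f(z)\ge1$, a contradiction.

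A polyhedron that misses the relative interior of a convex set can be separated from that set by a hyperplane not containing the set [22, Theorem 20.2]. Since $\mathcal C^\circ$ is a cone, we obtain $f\in\mathcal C$ that is non-negative on $S$ and positive somewhere on $S$. These conditions are semilinear, so $f$ can be taken rational. ∎

*Proof of Theorem 4.* Let $f$ be a block of length $s$ on $L$, and suppose that $\Delta f_1$ vanishes somewhere on every path. We start with the empty block, for which $f_1=0$.

The faces $Q\cap\{\Delta f_1=0\}$, for $Q\in L$, form a loop that inherits the hypothesis. Let $g$ be the block that Lemma 7 provides for it. By (P2), there is a rational $\mu>1$ such that all $e+1$ inequalities of $g$ hold on $L$ after adding $(\mu-1)\Delta f_1$ to their left sides.

Write a tuple as a polynomial $f(t)=\sum_if_it^{i-1}$. It is a block exactly when all coefficients of $\Delta f(t)+tf(t)$ are non-negative. Define

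$$h(t)=g(t)+\mu(1+t+\dots+t^e)f(t).$$

Then

$$\Delta h+th=(\Delta g+tg)+\mu(1+t+\dots+t^e)(\Delta f+tf).$$

The second summand has non-negative coefficients, and those of $1,t,\dots,t^e$ are at least $\mu\Delta f_1$. So $h$ is a block of length $s+e$ on $L$.

The function $\Delta h_1$ vanishes on a transition exactly when both $\Delta f_1$ and $\Delta g_1$ do. Hence the span of the vectors $x-x'$ over this zero set has smaller dimension than it had for $f$.

After at most $n$ such steps, we have a block of length at most $ne$ whose first function strictly decreases on a whole path. Scale the block so that the decrease is at least 1, and use it as the first tuple. Remove that path and repeat with the others. ∎

**Corollary 2.** *Let $\Phi$ be midpoint-closed, and suppose that every loop it ranks has a general LLRF of dimension at most $e$. Then every such loop, with $k$ paths and $n$ variables, is rankable by $\mathrm{NL}_{k,ne}$. If $\Phi$ is non-strict, with $r$ disjuncts and $d$ functions, then the single template $\mathrm{NL}_{r,de}$, in the reading of $\Phi$, ranks all these loops.*

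*Proof.* Proposition 1 supplies the hypothesis of Theorem 4. For the last claim, apply that theorem to the loop $\{W_1,\dots,W_r\}$, and compose the resulting map with the $\Phi$-ranking. ∎

## 9 Related Work

Polynomial-time synthesis is known for LRFs [20], for ADFG- and BG-LLRFs [1, 5], and for nested functions [19]. The closest hardness result is that of Ben-Amram and Genaim [6], whose reduction from hypergraph colouring is specific to BMS-LLRFs. Over the integers they prove $\Sigma_2^P$-completeness, which for that template is sharper than Theorem 3.

Templates and their composition are due to Leike and Heizmann [19], who solve them in general by non-linear constraints. The family $\mathrm{NL}$ combines their nested functions with the lexicographic scheme of [5]. The complexity of multiphase functions for multipath loops is asked in [7], and [8] surveys the area. Recent work treats termination, and multiphase functions of unbounded depth, for single-path loops [24, 25].

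Bodirsky, Jonsson and von Oertzen [9] and Jonsson and Thapper [15] prove dichotomies for semilinear constraint satisfaction with addition, in which convexity is also central. Their variables are scalars. Here the values are $d$-tuples whose coordinates an instance cannot address separately, no constants are available, and each constraint is quantified over a polyhedron. Lemma 4 is a facial-reduction argument in the spirit of [5, 9].

Rankings of powers are polymorphisms, and Sect. 6 follows the usual route from Label Cover through polymorphisms [4]. Khot and Saket [17] combine smoothness with linear consistency equations to prove hardness of learning intersections of halfspaces. Banakh and Kozik [3] prove a dichotomy for Boolean promise problems whose polymorphisms are threshold functions. Lemma 1 is a simple case of zonotope sampling [10], and Lemma 6 is the Auerbach-basis bound familiar from $\ell_1$ sampling (cf. [12]). The step specific to our setting is Lemmas 2 and 3, which turn approximate averaging into exact closure for an arbitrary template.

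## 10 Conclusion

Unless P = NP, a fixed linear template admits a complete polynomial-time test on rational or real multipath loops exactly when its rankable loops are closed under adding midpoints. One small example thus suffices to prove a template NP-hard. For a non-strict template, one affine map suffices to prove it tractable. Polynomial-time template methods that handle loop (1), such as the BMS algorithm of [6], must let the template grow with the input or give up completeness.

Three questions are left open. We do not determine the exact complexity of the NP-hard transition-wise templates. Over the integers, we do not classify transition-wise templates, or decide which path-wise templates are $\Sigma_2^P$-complete. Finally, Corollary 2 does not describe the sound midpoint-closed templates whose termination argument goes beyond LLRFs.

## Appendix A. Deciding Closure under Midpoints

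For $K\ge1$ we construct a non-strict template $\Phi^K$, in the reading of $\Phi$, with two properties.

- (i) The family of sets admitted by $\Phi^K$ grows with $K$, and all its members are admitted by $\Phi$.
- (ii) Every polyhedron admitted by $\Phi$ is admitted by some $\Phi^K$.

In the path-wise reading, replace each $\ell>0$ by $K\ell\ge1$. Property (ii) holds because a positive affine function on a polyhedron attains its minimum.

In the transition-wise reading, write $W$ in conjunctive normal form. Replace each clause $\bigvee_a(\ell_a\ge0)\vee\bigvee_b(\ell_b>0)$ by

$$\bigvee_a(\ell_a\ge0)\ \vee\ \bigvee_b(K\ell_b\ge1)\ \vee\ \bigvee_{a,b}(\ell_a+K\ell_b\ge0),$$

and return to disjunctive normal form. Empty disjuncts are ignored. Property (i) is immediate.

For (ii), fix a clause. Split the polyhedron into finitely many closed pieces, on each of which a fixed $\ell_a$ and a fixed $\ell_b$ are the largest of their kinds, and $\ell_a$ does not change sign. If either kind is absent, or $\ell_a\ge0$ on the piece, the claim is clear. Otherwise the points with $\ell_a<0$ are dense in the piece, so $\ell_b\ge0$ on it. Then either $\ell_b$ has a positive minimum, or (P2) gives $\ell_a+K\ell_b\ge0$.

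By (i) and (ii), the argument of Theorem 2 shows that $\Phi$ is midpoint-closed iff $M(\Phi^K)$ is $\Phi$-rankable for every integer $K\ge1$. By monotonicity, $K$ may equally range over the reals. For $\mathbb F=\mathbb R$ this is a first-order sentence over the real field, so it is decidable by Tarski's theorem. In the path-wise reading the two fields give the same rankable loops (Sect. 6). ∎

## Appendix B. Computing the Ranking

Let $\Phi$ be non-strict and midpoint-closed over $\mathbb Q$. Fix a rational map $H$ that ranks $M(\Phi)$.

Say that a set has *delay* $t$ if the iterate $H^t$ maps it to an admitted set. Delay $t$ implies delay $t+1$. It passes to subsets and, in the transition-wise reading, to unions. The uniform average of $2^s$ sets of delay $t$ has delay $t+s$.

**Lemma 8.** *Let $X_0,X_1$ be convex sets of delay $t$, and let $2^{-s}\le\tau\le1-2^{-s}$. Then $X_\tau=(1-\tau)X_0+\tau X_1$ has delay $t+r+s$.*

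*Proof.* In the transition-wise reading it suffices to treat single points $X_0,X_1$. So in both readings, $H^{t+r}$ maps each $X_{i/2^r}$, for $0\le i\le2^r$, into a single disjunct. Two of these sets use the same disjunct. By convexity, $X_\sigma$ has delay $t+r$ for all $\sigma$ in a closed subinterval of $[0,1]$ of length $2^{-r}$.

Choose $\sigma$ in this interval such that $2^s\tau-\sigma$ is a multiple of $2^{-r}$. This number lies in $[0,2^s-1]$, so it is a sum of $2^s-1$ values $i/2^r\in[0,1]$. Hence $X_\tau$ is a uniform average of $2^s$ sets of delay $t+r$. ∎

Thus an average of boundedly many convex sets, with weights of polynomial bit-size, increases the delay by at most a polynomial.

Let $F$ be the rational solution computed in Sect. 5. In the path-wise reading, each $F(Q_i)$ lies in one such average of the $W_j$.

In the transition-wise reading, Carathéodory's theorem writes $F(Q_i)$ as a union of polyhedra, each generated by at most $2d+1$ of its generators. Apply the proof of Lemma 5 to each of them. That proof uses a bounded number of rounds of averaging, each with boundedly many operands. The convex combinations, the numbers $\varepsilon$, $M$ and $\delta$, and the weights from (P1) can all be chosen with polynomial bit-size.

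In both readings, therefore, every $F(Q_i)$ has delay $t$, where $t$ is a fixed polynomial in the input size. The map $H^t\circ F$ is a ranking, and it can be computed in polynomial time. ∎
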